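# A cluster block preconditioner for saddle point problems with independent random weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study saddle point problems whose (1,1) block is diagonal with independent, identically distributed positive entries $a_1,\dots,a_n$, as in weighted least squares. The other blocks are arbitrary but fixed, and the (2,2) block is given in factored form. A cluster block (CB) preconditioner is built from polylogarithmically many solves with the unweighted problem. If $a_j\le\alpha$, then with probability $1-p$ preconditioned MINRES needs $O(\sqrt{\alpha\,\mathbb E a_1^{-1}}\,\log^2(n/p))$ steps per digit. A nested version needs only finite $\mathbb Ea_1$ and $\mathbb Ea_1^{-1}$, and uses $\sqrt{\mathbb Ea_1\,\mathbb Ea_1^{-1}}$ unweighted solves up to logarithmic factors. Thus the ratio of the arithmetic to the harmonic mean replaces the ratio of the extreme weights. For uniformly distributed $a_j$, regularized weighted Toeplitz least squares problems are solved with high probability in nearly linear time, for every Toeplitz matrix, regularization parameter and weight contrast. The main tool is a block diagonal approximation theorem for regularized Gram matrices of independent vectors, which assumes only a second moment bound. All costs refer to exact arithmetic.

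*Key words:* saddle point problems, preconditioner, spectral properties, weighted Toeplitz least squares, random weights, Krylov subspace method

*MSC:* 65F08, 65F10, 65F20, 15B05, 60B20

## 1. Introduction

We are concerned with the saddle point system

$$\begin{bmatrix}A&B^T\\-B&D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

where $A=\operatorname{diag}(a_1,\dots,a_n)$ is positive definite, $B\in\mathbb R^{m\times n}$ with $m\le n$, $D=LL^T$ with $L\in\mathbb R^{m\times m}$, and $D+BB^T$ is nonsingular. Eliminating $x$ gives

$$Sy=BA^{-1}f+g,\qquad S:=D+BA^{-1}B^T.$$

For $B=K^T$, $D=\nu I$ and $g=0$, these are the normal equations of

$$\min_y\ \|A^{-1/2}(Ky-f)\|^2+\nu\|y\|^2.\tag{1.2}$$

Such problems occur in image restoration, where $K$ has Toeplitz structure [6, 17]; see [5] for a general survey. With constant weights and a Toeplitz matrix $K$, problem (1.2) can be solved in nearly linear time [7, 16, 23]. Variable weights destroy the displacement structure on which these solvers rely.

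Many preconditioners therefore replace $A$ by a scalar wherever it is coupled with $B$. Examples are the HSS-type and constraint preconditioners [3, 6, 17], the SHSS preconditioner of Cao, Ren and Shi [8], and the block product preconditioner of Liao, Zhang and Zhu [15]. The last two are

$$\mathscr P_{\rm SHSS}=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&D+\frac1\alpha BB^T\end{bmatrix},\qquad \mathscr P_{\rm BP}=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}.$$

In [15], $\alpha$ is the mean of the $a_j$, and the tests for (1.2) use a uniform random sample rescaled to condition number $10^6$. This raises a basic question. If the weights are random and have a very large spread, is the weighted problem really harder than the unweighted one?

A scalar does not settle the question. If $B$ is square and $D=0$, the non-unit eigenvalues under SHSS preconditioning are $\alpha/a_j$. For $a_j$ uniform on $(0,1)$, the $k$th largest is of order $\alpha n/k$. Bounds that treat $k$ outliers separately, for conjugate gradients or low-rank preconditioners [2, 12] (see also [1, Section 2.4]), give a cost of order $k+\sqrt{n/k}$, which is at best of order $n^{1/3}$. We know of no earlier polylogarithmic bound for these weights that holds for every $B$, or even for every Toeplitz $B$.

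In this paper we show that the outliers caused by independent weights can be removed by a block diagonal matrix with blocks of logarithmic order. We call its index sets *clusters*. They depend on the sample and can be found from matrix-vector products. The results below hold with high probability and in exact arithmetic, for $B$ and $D$ chosen independently of the weights.

1. If $V$ has $n$ independent columns and $\|\mathbb E VV^T\|\le c/\log^4n$ for a small constant $c$, then $I+V^TV$ is within a factor $4$ of a block diagonal matrix with blocks of order $O(\log n)$ (Theorem 3.4).
2. For i.i.d. $a_j\le\alpha$, the resulting preconditioner gives $O(\sqrt{\alpha\mathbb Ea_1^{-1}}\log^2n)$ MINRES steps per digit (Theorem 4.2).
3. For i.i.d. $a_j$ with $\bar\kappa=\mathbb Ea_1\,\mathbb Ea_1^{-1}<\infty$, system (1.1) is solved with $\sqrt{\bar\kappa}$ unweighted solves, up to logarithmic factors (Theorem 5.3). For the uniform law on $[1,10^6]$, $\bar\kappa<7$.
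4. For i.i.d. uniform $a_j$ and any Toeplitz $K$, problem (1.2) is solved in nearly linear time (Theorem 5.1).

The first result needs no bound on the norms of the columns, unlike matrix Chernoff inequalities [22]. It needs no incoherence, unlike conditioning results for random subdictionaries [20]. The closest result in spirit is that of Rebrova and Vershynin [18], who repair the norm of a matrix with i.i.d. entries of finite variance by changing a small submatrix.

We borrow several techniques. The analysis of a sparse factorization by matrix martingales follows Kyng and Sachdeva [14]. Breaking a random obstruction into pieces of logarithmic size is an idea familiar from Beck [4]. The search for the clusters uses hashing, bit tests and random projections [9, 10, 19]. The outer form of the preconditioner is the augmented block diagonal form of Greif and Schötzau [13].

Section 2 defines the preconditioner and its implementation. Section 3 analyzes the clusters, and Section 4 gives the spectral and convergence bounds. Section 5 treats weighted least squares problems, and Section 6 concludes.

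## 2. Cluster block preconditioner

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $Z$, $Z_J$ consists of the columns indexed by $J$. For a vector $u$, $u_J$ is $u$ with the entries outside $J$ set to zero. The failure probability $p$ and the tolerance $\varepsilon$ lie in $(0,1/2]$.

We use the symmetric form of (1.1), with matrix

$$\mathscr K=\begin{bmatrix}A&B^T\\B&-D\end{bmatrix}.$$

For later use we allow the columns $b_j$ of $B$ to be random as well.

**Assumption 2.1.** *The pairs $(a_j,b_j)$, $j\in[n]$, are independent and $D$ is deterministic. We are given $\kappa\ge1$ and a deterministic $F\in\mathbb R^{q\times m}$ of full column rank such that $H:=(F^TF)^{-1}$ satisfies*

$$H\preceq S\ \text{ almost surely},\qquad \mathbb ES\preceq\kappa H.$$

In the main example, $B$ is fixed and the $a_j$ are independent with $a_j\le\alpha$. The assumption then holds with

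$$N=\begin{bmatrix}\alpha^{-1/2}B^T\\L^T\end{bmatrix},\quad H=N^TN=D+\tfrac1\alpha BB^T,\quad F=NH^{-1},\quad \kappa=\alpha\max_j\mathbb Ea_j^{-1}.\tag{2.1}$$

A solve with this $H$ is what we call an *unweighted solve*. It is the same solve that $\mathscr P_{\rm SHSS}$ requires.

Set

$$\ell=\lceil\log_2(8n/p)\rceil,\qquad \eta=\frac1{2000\,\ell^3},\qquad \delta=\frac{\eta}{2\ell}=\frac1{4000\,\ell^4},\qquad \beta=\frac\kappa\delta,\tag{2.2}$$

and define

$$V=\beta^{-1/2}FBA^{-1/2},\qquad Z=\begin{bmatrix}I\\V\end{bmatrix},\qquad C=Z^TZ=I+V^TV.$$

The columns $v_j$ of $V$ are independent. Since $FHF^T$ is an orthogonal projector, Assumption 2.1 gives

$$\sum_{j=1}^n\mathbb E\,v_jv_j^T\preceq\delta I.\tag{2.3}$$

The CB preconditioner is

$$\mathscr P_{\rm CB}=\begin{bmatrix}A^{1/2}\widehat CA^{1/2}&0\\0&\beta H\end{bmatrix},\tag{2.4}$$

where $\widehat C$ is the block diagonal approximation of $C$ computed by the following algorithm. All random choices in it are independent, and $\operatorname{bit}_i(j)$ denotes the $i$th binary digit of $j$.

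**Algorithm 2.2.** *Construction of $\widehat C$.*

**(1)** *Draw $\Psi\in\mathbb R^{600\ell\times(n+q)}$ with centered Gaussian entries of variance $1/(600\ell)$, and compute $\Psi Z$. Write $\widehat C_J=(\Psi Z_J)^T(\Psi Z_J)$.*

**(2)** *For $r\in[8\ell]$, draw uniformly random maps $h_r:[n]\to[208\ell^2]$ and $\sigma_r:[n]\to\{\pm1\}$. For all $r$, all $k\in[208\ell^2]$ and all $i\in[\ell]$, compute $Cs_{rki}$, where*
$$s_{rki}=\sum_{j:\,h_r(j)=k}\sigma_r(j)\operatorname{bit}_i(j)\,e_j.$$

**(3)** *For each $t\in[n]$, start from $J=\{t\}$ and repeat the following two operations until $J$ no longer changes. Call the result $J_t$.*

- *For each $(r,k)$, form the $\ell$-bit integer $\omega(r,k)$ whose $i$th bit is $1$ exactly when*
$$(Z_J^TZs_{rki})^T\,\widehat C_J^{-1}\,(Z_J^TZs_{rki})>9\eta.\tag{2.5}$$
- *Add to $J$ every $j\in[n]$ such that $\omega(r,h_r(j))=j$ for more than $4\ell$ values of $r$.*

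**(4)** *Find the strongly connected components of the directed graph with arcs $t\to j$, $j\in J_t$. Let $\widehat C$ have the diagonal block $\widehat C_J$ on each component $J$, and zeros elsewhere.*

*The algorithm reports failure if a set in step (3) or (4) has more than $\ell$ elements.*

The vector $Z_J^TZs_{rki}$ consists of entries of $Cs_{rki}$, so step (3) needs no further products. The indices to be added are found by sorting the $O(\ell^3)$ integers $\omega(r,k)$. Each $t$ requires at most $\ell$ rounds, and a round costs $O(\ell^6)$ operations. The setup therefore takes

$$O(\ell^4)\text{ products with }V\text{ and }V^T,\quad\text{and}\quad O(n\ell^7+q\ell)\text{ other operations}.\tag{2.6}$$

This includes factoring the blocks of $\widehat C$. Afterwards, applying $\mathscr P_{\rm CB}^{-1}$ costs one solve with $H$ and $O(n\ell)$ operations.

## 3. Analysis of the cluster decomposition

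In this section $v_1,\dots,v_n$ are any independent random vectors satisfying (2.3), with $\ell,\eta,\delta$ as in (2.2). Let $z_j=(e_j,v_j)$ be the columns of $Z$, and let $P_J$ be the orthogonal projector onto the range of $Z_J$. Note that $\|Zu\|\ge\|u\|$ for all $u$.

If $j\notin J$, then $P_Jz_j=P_J(0,v_j)$. Hence, for every fixed set $J$,

$$\sum_{j\notin J}\mathbb E\big[\|P_Jz_j\|^2\,\big|\,(v_i)_{i\in J}\big]\le\delta\operatorname{tr}P_J=\delta|J|.\tag{3.1}$$

A sequence of distinct indices $j_1,\dots,j_s$ is called a *chain* if

$$\|P_{\{j_1,\dots,j_{i-1}\}}z_{j_i}\|^2>\eta\qquad(2\le i\le s).$$

**Lemma 3.1.** *Let $\mathcal E$ be the event that every chain has length at most $\ell$ and that the index set $J$ of every chain satisfies*

$$\sum_{j\notin J}\min\{\|P_Jz_j\|^2,\,25\eta\}\le\zeta:=25\eta\ell.\tag{3.2}$$

*Then $\Pr(\mathcal E)\ge1-4n2^{-\ell}$.*

*Proof.* Let $n_s$ be the expected number of chains of length $s$, so that $n_1=n$. Whether a fixed sequence is a chain depends only on the vectors that it indexes. By (3.1) and Markov's inequality,

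$$n_{s+1}\le (s\delta/\eta)\,n_s\le n_s/2\qquad(s\le\ell).$$

Thus a chain of length $\ell+1$ exists with probability at most $n2^{-\ell}$, and $\sum_{s\le\ell}n_s\le2n$.

Fix a sequence of length at most $\ell$, with index set $J$, and condition on $(v_i)_{i\in J}$. The variables

$$\chi_j=\min\{\|P_Jz_j\|^2/(25\eta),\,1\},\qquad j\notin J,$$

are independent and lie in $[0,1]$. By (3.1), their means sum to at most $1/50$. Since $2^\chi\le1+\chi$ on $[0,1]$, the conditional probability that $\sum_j\chi_j>\ell$ is at most $e^{1/50}2^{-\ell}$. The expected number of chains of length at most $\ell$ that violate (3.2) is therefore at most $2ne^{1/50}2^{-\ell}\le3n2^{-\ell}$. □

We now define the clusters. Let $\theta\ge\eta$. A set $J\subseteq[t]$ is *$\theta$-closed in $[t]$* if $\|P_Jz_j\|^2\le\theta$ for all $j\in[t]\setminus J$.

Start from $\{i\}$, where $i\le t$, and add violating indices one at a time. Since $\|P_Jz_j\|$ is nondecreasing in $J$, this process stays inside every closed set containing $i$. It therefore ends at the smallest such set, which we denote by $\operatorname{cl}^t_\theta(i)$. This set is the index set of a chain, and

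$$j\in\operatorname{cl}^t_\theta(i)\ \Rightarrow\ \operatorname{cl}^t_\theta(j)\subseteq\operatorname{cl}^t_\theta(i),\qquad\quad \operatorname{cl}^s_\theta(i)\subseteq\operatorname{cl}^t_\theta(i)\quad(i\le s\le t).\tag{3.3}$$

The second inclusion holds because the intersection of $[s]$ with a set closed in $[t]$ is closed in $[s]$.

Write $i\sim_tj$ if $j\in\operatorname{cl}^t_{25\eta}(i)$ and $i\in\operatorname{cl}^t_{25\eta}(j)$. This is an equivalence relation on $[t]$. The classes of $\sim_n$ are the *clusters*.

Let $\Omega_t$ be the class of $t$ under $\sim_t$. It depends only on $v_1,\dots,v_t$. By (3.3), it is contained in the cluster of $t$, and

$$s\in\Omega_t\ \Rightarrow\ \Omega_s\subseteq\Omega_t.\tag{3.4}$$

On $\mathcal E$, all closures and all clusters have at most $\ell$ elements.

Let $Z=QU$ be the thin QR factorization with positive diagonal, so that $C=U^TU$. The diagonal entries of $U$ are

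$$\rho_t=\min\{\|Zu\|:\operatorname{supp}u\subseteq[t],\ u_t=1\}\ge1.\tag{3.5}$$

The next lemma shows that this minimum is almost attained on $\Omega_t$.

**Lemma 3.2.** *On $\mathcal E$, for every $t$ there is a vector $\xi$ supported in $\Omega_t$ with $\xi_t=1$ and $\|Z\xi\|^2\le\big(1+\frac1{40\ell}\big)\rho_t^2$.*

*Proof.* Write $\operatorname{cl}=\operatorname{cl}^t_{25\eta}$. Let $J=\operatorname{cl}(i)$ and $J'=[t]\setminus J$, and let $u$ be supported in $[t]$. By closedness, (3.2) and the Cauchy–Schwarz inequality,

$$\|P_JZu_{J'}\|\le\sqrt\zeta\,\|u_{J'}\|\le\sqrt\zeta\,\|Zu_{J'}\|.$$

Hence $|\langle Zu_J,Zu_{J'}\rangle|\le\sqrt\zeta\,\|Zu_J\|\|Zu_{J'}\|$, and so

$$\|Zu\|^2\ge(1-\zeta)\max\{\|Zu_J\|^2,\|Zu_{J'}\|^2\}.$$

In other words, restricting $u$ to a closure or to its complement increases $\|Zu\|^2$ by at most the factor $(1-\zeta)^{-1}$.

If $s\in\operatorname{cl}(t)\setminus\Omega_t$, then $t\notin\operatorname{cl}(s)$. By (3.3), $\operatorname{cl}(s)$ then contains no element of $\Omega_t$. Therefore

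$$\Omega_t=\operatorname{cl}(t)\setminus\bigcup_{s\in\operatorname{cl}(t)\setminus\Omega_t}\operatorname{cl}(s),$$

and restriction to $\Omega_t$ is a composition of at most $\ell$ restrictions of the above kind. Take $\xi=u_{\Omega_t}$, where $u$ attains the minimum in (3.5). Since $\zeta\ell=1/(80\ell)$, we have $(1-\zeta)^{-\ell}\le1+2\zeta\ell=1+1/(40\ell)$. □

Lemma 3.2 controls one column at a time. To show that the $n$ errors do not accumulate, we use the matrix Freedman inequality. Below, $\mathbb E_{t-1}$ is the conditional expectation given the past.

**Lemma 3.3** ([21]). *Let $\Delta_1,\dots,\Delta_n$ be symmetric $n\times n$ martingale differences. Suppose that $\lambda_{\max}(\Delta_t)\le M$ and $\sum_t\mathbb E_{t-1}\Delta_t^2\preceq\sigma^2I$ almost surely. Then, for $s>0$,*

$$\Pr\Big\{\lambda_{\max}\Big(\sum_t\Delta_t\Big)\ge s\Big\}\le n\exp\Big(-\frac{s^2/2}{\sigma^2+Ms/3}\Big).$$

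For a partition $\mathcal Q$ of $[n]$, let $C_{\mathcal Q}$ denote the corresponding block diagonal part of $C$.

**Theorem 3.4.** *Let $v_1,\dots,v_n$ be independent and satisfy (2.3). With probability at least $1-5n2^{-\ell}$, the event $\mathcal E$ holds, every cluster has at most $\ell$ elements, and*

$$\tfrac14C\preceq C_{\mathcal Q}\preceq4C$$

*for every partition $\mathcal Q$ whose parts are unions of clusters.*

*Proof.* We construct a strictly upper triangular matrix $E$ of small norm such that $R=(I-E)U$ is block diagonal. This construction serves only the proof.

*Step 1: definition of $E$.* Let $r_t=Ue_t-\rho_te_t$, which is supported in $[t-1]$. Suppose that the first $t-1$ columns of $E$ are defined. Let $E^{(t-1)}$ have these columns and zeros elsewhere, and put

$$c_t=(I-E^{(t-1)})r_t,\qquad w_t=\rho_t^{-1}\big(c_t-(c_t)_{\Omega_t}\big).$$

Set $Ee_t=w_t$ if

$$\|E^{(t-1)}\|\le\tfrac13,\qquad|\Omega_t|\le\ell,\qquad\|w_t\|^2\le\tfrac1{10\ell},\tag{3.6}$$

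and set $Ee_t=0$ otherwise.

Column $t$ of $E$ depends only on $v_1,\dots,v_t$. Once the norm exceeds $1/3$, all later columns vanish, so $\|E\|\le\frac13+(10\ell)^{-1/2}<1$ in every case. Also $c_t=(I-E)r_t$. Whenever (3.6) holds,

$$Re_t=c_t+\rho_te_t-\rho_tw_t=(c_t)_{\Omega_t}+\rho_te_t\quad\text{is supported in }\Omega_t.\tag{3.7}$$

*Step 2: conditional second moments.* Let $G$ consist of the last $q$ rows of $Q$, so that $\|G\|\le1$. Let $I_{<t}$ be the coordinate projector onto $[t-1]$. Then $r_t=I_{<t}G^Tv_t$, and $GI_{<t}$ depends only on $v_1,\dots,v_{t-1}$. Thus

$$\mathbb E_{t-1}r_tr_t^T=I_{<t}\Sigma_tI_{<t},\qquad\Sigma_t:=G^T(\mathbb Ev_tv_t^T)G,\qquad\sum_t\Sigma_t\preceq\delta I.$$

Let $\mathcal D$ be the family of dyadic intervals of lengths $1,2,\dots,2^{\ell-1}$. Each set $[t-1]$ is a disjoint union of at most $\ell$ of them, and each index lies in $\ell$ of them. Hence, for every $u$,

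$$\sum_tu^TI_{<t}\Sigma_tI_{<t}u\le\ell\sum_{T\in\mathcal D}\sum_tu_T^T\Sigma_tu_T\le\delta\ell^2\|u\|^2.$$

Since $(I-E^{(t-1)})I_{<t}=(I-E)I_{<t}$, it follows that

$$\sum_t\mathbb E_{t-1}c_tc_t^T=(I-E)\Big(\sum_tI_{<t}\Sigma_tI_{<t}\Big)(I-E)^T\preceq4\delta\ell^2I.\tag{3.8}$$

Put $Y_t=(Ee_t)(Ee_t)^T$. Using $\rho_t\ge1$, the second condition in (3.6) and the Cauchy–Schwarz inequality, we get

$$Y_t\preceq2c_tc_t^T+2\ell\operatorname{Diag}(c_tc_t^T),$$

where $\operatorname{Diag}$ denotes the diagonal part. Together with (3.8), this gives

$$\sum_t\mathbb E_{t-1}Y_t\preceq8(1+\ell)\delta\ell^2I\preceq\tfrac1{250}I.$$

*Step 3: the norm of $E$.* Apply Lemma 3.3 to $\Delta_t=Y_t-\mathbb E_{t-1}Y_t$ with $M=1/(10\ell)$. Since $\mathbb E_{t-1}\Delta_t^2\preceq M\,\mathbb E_{t-1}Y_t$, we may take $\sigma^2=M/250$. With $s=1/10$ we find that, except with probability $ne^{-\ell}$,

$$\|E\|^2=\Big\|\sum_tY_t\Big\|\le\tfrac1{10}+\tfrac1{250}<\tfrac19.$$

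*Step 4: condition (3.6) never fails.* Assume that $\mathcal E$ holds and that $\|E\|\le1/3$. The first two conditions in (3.6) then hold for all $t$. We prove the third by induction on $t$.

Take $\xi$ from Lemma 3.2 and write $U\xi=\rho_te_t+d$, with $d$ supported in $[t-1]$. Since $\|U\xi\|=\|Z\xi\|$, we have $\|d\|^2\le\rho_t^2/(40\ell)$. Moreover $r_t=d-U(\xi-e_t)$, so

$$c_t=(I-E)d-R(\xi-e_t).$$

The vector $\xi-e_t$ is supported in $\Omega_t\cap[t-1]$. By the induction hypothesis, (3.7) and (3.4), the vector $R(\xi-e_t)$ is supported in $\Omega_t$. Consequently

$$\|w_t\|^2\le\rho_t^{-2}\|(I-E)d\|^2\le\frac{16}9\cdot\frac1{40\ell}<\frac1{10\ell}.$$

*Step 5: conclusion.* By (3.7), $R$ is block diagonal with respect to the clusters. Since $\|E\|\le1/3$,

$$\tfrac49C\preceq R^TR\preceq\tfrac{16}9C.$$

Taking block diagonal parts with respect to $\mathcal Q$ preserves these inequalities and leaves $R^TR$ unchanged. They therefore also hold with $C_{\mathcal Q}$ in place of $C$. Combining the two pairs of inequalities proves the theorem. □

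**Theorem 3.5.** *Under the assumptions of Theorem 3.4, with probability at least $1-p$ Algorithm 2.2 succeeds and*

$$\tfrac15C\preceq\widehat C\preceq5C.\tag{3.9}$$

*Proof.* Fix $V$ in the event of Theorem 3.4, and put $\bar J_t=\operatorname{cl}^n_\eta(t)$. Then $|\bar J_t|\le\ell$ and $\sum_{j\notin\bar J_t}\|P_{\bar J_t}z_j\|^2\le\zeta$. These sets do not depend on the random choices of the algorithm.

The singular values of a standard Gaussian $k_1\times k_2$ matrix, $k_1\ge k_2$, lie within $\sqrt{k_2}+s$ of $\sqrt{k_1}$ with probability at least $1-2e^{-s^2/2}$ [11]. Apply this with $s=\sqrt{2\ell}$ to the restriction of $\Psi$ to the range of each $Z_{\bar J_t}$. Except with probability $2ne^{-\ell}$,

$$0.81\,Z_J^TZ_J\preceq\widehat C_J\preceq1.21\,Z_J^TZ_J\qquad\text{for all }t\text{ and all }J\subseteq\bar J_t.\tag{3.10}$$

For such $J$, the test (2.5) fails if $\|P_JZs_{rki}\|\le2\sqrt\eta$, and it passes if $\|P_JZs_{rki}\|\ge4\sqrt\eta$.

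Call $r$ *good* for the pair $(t,j)$ if no element of $\bar J_t\setminus\{j\}$ has the hash value $h_r(j)$ and, for all $i\in[\ell]$,

$$\Big\|\sum_{j'\notin\bar J_t\cup\{j\},\ h_r(j')=h_r(j)}\sigma_r(j')\operatorname{bit}_i(j')\,P_{\bar J_t}z_{j'}\Big\|^2\le\eta.$$

The left side has mean at most $\zeta/(208\ell^2)$. By Markov's inequality and a union bound, $r$ fails to be good with probability at most $(\ell+25\ell^2)/(208\ell^2)\le1/8$. By Hoeffding's inequality, every pair $(t,j)$ has more than $4\ell$ good values of $r$, except with probability $n^2e^{-9\ell/4}\le n2^{-\ell}$.

Let $J\subseteq\bar J_t$, let $r$ be good for $(t,j)$, and put $k=h_r(j)$. Then

$$\|P_JZs_{rki}-\sigma_r(j)\operatorname{bit}_i(j)P_Jz_j\|\le\sqrt\eta\qquad(i\in[\ell]).$$

If $j\notin\bar J_t$, then $\|P_Jz_j\|\le\sqrt\eta$, so $\omega(r,k)=0\ne j$. If $\|P_Jz_j\|>5\sqrt\eta$, then $\omega(r,k)=j$. Hence step (3) never leaves $\bar J_t$, and it stops only at a $25\eta$-closed set. That is,

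$$\operatorname{cl}^n_{25\eta}(t)\subseteq J_t\subseteq\bar J_t.$$

By the first inclusion, every strongly connected component is a union of clusters. By the second inclusion and (3.3), the component of $t$ lies in $\bar J_t$. Theorem 3.4 and (3.10) now give (3.9). The total failure probability is at most $8n2^{-\ell}\le p$. □

**Remark 3.6.** Blocks of order one do not suffice. Let $n$ be even, and let $v_{2i-1}$ and $v_{2i}$ each equal $n^{1/6}e_i$ with probability $\delta n^{-1/3}/2$, and zero otherwise. Then (2.3) holds. For fixed $p$, with probability tending to one, both vectors of some pair are nonzero. Every diagonal scaling of the corresponding $2\times2$ block of $C$ has condition number at least $1+2n^{1/3}$.

## 4. Spectral properties of the CB preconditioned matrix

**Theorem 4.1.** *Under Assumption 2.1, with probability at least $1-p$, the eigenvalues of $\mathscr P_{\rm CB}^{-1}\mathscr K$ lie in*

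$$\Big[-10,\,-\frac1{30\beta}\Big]\cup\Big[\frac1{10},\,5\Big],\qquad\beta=4000\,\kappa\ell^4.\tag{4.1}$$

*Proof.* First replace $\widehat C$ by $C$ in (2.4). Put

$$\widetilde B=(\beta H)^{-1/2}BA^{-1/2},\qquad\widetilde D=(\beta H)^{-1/2}D(\beta H)^{-1/2}.$$

Assumption 2.1 gives $0\preceq\widetilde D\preceq I$ and $\widetilde D+\widetilde B\widetilde B^T\succeq\beta^{-1}I$. After a congruence, the Rayleigh quotient of the pencil is $\phi/\psi$, where

$$\phi=\|x\|^2+2y^T\widetilde Bx-y^T\widetilde Dy,\qquad\psi=\|x\|^2+\|\widetilde Bx\|^2+\|y\|^2.$$

From $2|y^T\widetilde Bx|\le\|y\|^2+\|\widetilde Bx\|^2$ we get $-2\le\phi/\psi\le1$. On the $n$-dimensional subspace $y=\widetilde Bx$, we have $\phi\ge\|x\|^2+\|\widetilde Bx\|^2\ge\psi/2$.

Next consider the $m$-dimensional subspace $x=-\widetilde B^Tu$, $y=u+v$, where $v=\widetilde B\widetilde B^Tu$ and $u\in\mathbb R^m$. There

$$-\phi=\|x\|^2+2\|v\|^2+y^T\widetilde Dy,$$

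and

$$\|u\|^2\le\beta\big(\|x\|^2+u^T\widetilde Du\big)\le\beta\big(\|x\|^2+2y^T\widetilde Dy+2\|v\|^2\big)\le2\beta|\phi|.$$

Thus $\psi\le\|x\|^2+3\|v\|^2+2\|u\|^2\le6\beta|\phi|$.

By (3.9), restoring $\widehat C$ multiplies every Rayleigh quotient by a number in $[1/5,5]$. The Courant–Fischer theorem gives (4.1). □

**Theorem 4.2.** *On the event of Theorem 4.1, the following statements hold.*

**(1)** *MINRES with the preconditioner $\mathscr P_{\rm CB}$ reduces the $\mathscr P_{\rm CB}^{-1}$-norm of any initial residual by the factor $\varepsilon$ within $O(\sqrt\kappa\,\ell^2\log(1/\varepsilon))$ steps.*

**(2)** *There is a symmetric matrix $Y$ with $\|H^{1/2}(Y-S^{-1})H^{1/2}\|\le\varepsilon$ that can be applied using $O(\sqrt\kappa\,\ell^2\log(1/\varepsilon))$ products with $\mathscr K$ and $\mathscr P_{\rm CB}^{-1}$.*

*The implied constants are absolute.*

*Proof.* Let $T_k$ be the Chebyshev polynomial of degree $k$ for the negative interval in (4.1), normalized by $T_k(0)=1$. On that interval, $|T_k|\le2e^{-2k/\sqrt{300\beta}}$. On $[1/10,5]$, $|T_k|\le5^k$.

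Choose an integer $c$ with $(1-10^{-4})^c\le1/10$, and put

$$\pi(\lambda)=T_k(\lambda)\,(1-\lambda^2/100)^{ck}.$$

Then $\pi(0)=1$. On the negative interval $|\pi|\le|T_k|$, and on the positive interval $|\pi|\le2^{-k}$. So $|\pi|\le\varepsilon/30$ on (4.1) for a degree $O(\sqrt\beta\log(1/\varepsilon))$. This proves (1).

Write $\mathscr P=\mathscr P_{\rm CB}$ and $\mathscr Y=(I-\pi(\mathscr P^{-1}\mathscr K))\mathscr K^{-1}$. This matrix is symmetric, and it equals a polynomial in $\mathscr P^{-1}\mathscr K$ times $\mathscr P^{-1}$. By (4.1),

$$\|\mathscr P^{1/2}(\mathscr Y-\mathscr K^{-1})\mathscr P^{1/2}\|\le\beta\varepsilon.$$

The (2,2) blocks of $\mathscr K^{-1}$ and $\mathscr P$ are $-S^{-1}$ and $\beta H$. Hence $Y=-\mathscr Y_{22}$ satisfies (2). □

## 5. Weighted least squares problems

In this section $B$ and $D$ are deterministic and the $a_j$ are i.i.d. Errors are measured in the energy norm $\|y\|_S=(y^TSy)^{1/2}$. If $x$ is recovered from the first equation of (1.1), its error in the $A$-norm is at most the error of $y$ in the $S$-norm.

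### 5.1. Toeplitz problems

We first consider uniformly distributed $a_j$, which model the test problem of [15].

**Theorem 5.1.** *Let $K\in\mathbb R^{n\times m}$ be any Toeplitz matrix and let $\nu>0$. Let the $a_j$ be independent and uniform on $[a_-,a_+]$, where $0\le a_-<a_+$. With probability at least $1-2p$, the solution $y$ of (1.2) is approximated by a vector $\tilde y$ with $\|\tilde y-y\|_S\le\varepsilon\|y\|_S$ in*

$$O\big(n\ell^7+n\ell^{7/2}\log(1/\varepsilon)\big)$$

*operations. The constant does not depend on $K$, $\nu$, $a_-$ or $a_+$.*

*Proof.* Condition on the event $\min_ja_j\ge pa_+/n$, which has probability at least $1-p$. The $a_j$ remain independent, and they are uniform on an interval $[a_+/\gamma,a_+]$ with $1<\gamma\le n/p$. Use (2.1) with $\alpha=a_+$. Then

$$\alpha\,\mathbb Ea_j^{-1}=\frac{\gamma\ln\gamma}{\gamma-1}\le1+\ln\gamma\le\ell,\qquad H\preceq S\preceq\frac npH.$$

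Apply Theorem 4.2(2) with $\kappa=\ell$ and tolerance $\varepsilon p/n$. This gives $\|S^{1/2}(Y-S^{-1})S^{1/2}\|\le\varepsilon$, so $\tilde y=YK^TA^{-1}f$ has the required accuracy. It takes $O(\ell^{5/2}(\ell+\log(1/\varepsilon)))$ steps.

It remains to account for the solves with $H=\nu I+\alpha^{-1}K^TK$. For $i,j\ge2$,

$$H_{ij}-H_{i-1,j-1}=\alpha^{-1}(K_{1i}K_{1j}-K_{n,i-1}K_{n,j-1}).$$

So $H$ has displacement rank at most four, and a generator is obtained by the FFT. A positive definite matrix of order $m$ with a displacement generator of bounded length can be inverted, in generator form, in $O(m\log^2m)$ operations. Its inverse is then applied in $O(m\log m)$ operations [7, 16]. Each step, and each product in (2.6), therefore costs $O(n\ell)$. □

The proof uses the Toeplitz structure only to apply $K$, $K^T$ and $H^{-1}$. The same bound thus holds for any multilevel circulant $K$, that is, for any image blur with periodic boundary conditions.

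### 5.2. General weight distributions

We now remove the upper bound on the $a_j$. The idea is that passing to the orthogonal complement of a subspace exchanges large and small weights.

For an orthogonal projector $\Pi$ and a positive diagonal matrix $W$, let $\Pi_W$ be the orthogonal projector onto $W^{1/2}\operatorname{range}(\Pi)$.

**Lemma 5.2.** *Let $\Pi$ be an orthogonal projector of order $n$. Let $\widetilde\Pi$ be a deterministic symmetric matrix with $\|\widetilde\Pi-\Pi\|\le\tau$, where $0<\tau\le1/2$. Let $W\succeq I$ be diagonal with independent entries, and suppose that $\mathbb EW\preceq\kappa I$. After a setup of $O(\ell^4)$ products with $\widetilde\Pi$ and $O(n\ell^7)$ operations, we obtain with probability at least $1-p$ a symmetric matrix $\widetilde\Pi_W$ such that*

$$\|\widetilde\Pi_W-\Pi_W\|\le19\|W\|^2\tau.$$

*Applying it takes $O(\sqrt\kappa\,\ell^2\log(1/\tau))$ products with $\widetilde\Pi$, each with $O(n\ell)$ further operations.*

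*Proof.* Let $S_0=I+\Pi(W-I)\Pi$. On the range of $\Pi$ this matrix agrees with $\Pi W\Pi$, so

$$\Pi_W=W^{1/2}\Pi S_0^{-1}\Pi W^{1/2}.$$

Apply Theorem 4.2(2) with $A=D=F=I$ and $B=\widetilde\Pi(W-I)^{1/2}$. The columns of $B$ are independent, and $S=I+\widetilde\Pi(W-I)\widetilde\Pi$ satisfies $S\succeq I$ and $\mathbb ES\preceq4\kappa I$. We obtain a symmetric $Y$ with $\|Y-S^{-1}\|\le\tau$.

Since $S,S_0\succeq I$ and $\|S-S_0\|\le3\|W\|\tau$, we have $\|Y-S_0^{-1}\|\le4\|W\|\tau$. Using $\|\widetilde\Pi\|\le2$, we get

$$\|\widetilde\Pi Y\widetilde\Pi-\Pi S_0^{-1}\Pi\|\le16\|W\|\tau+3\tau.$$

Set $\widetilde\Pi_W=W^{1/2}\widetilde\Pi Y\widetilde\Pi W^{1/2}$. □

**Theorem 5.3.** *Let $B$ and $D=LL^T$ be any fixed matrices as in (1.1). Let the $a_j$ be i.i.d. with a known median $\alpha$ and known finite means $\mu_+=\mathbb Ea_1$ and $\mu_-=\mathbb Ea_1^{-1}$. Put*

$$\bar\kappa=\mu_+\mu_-,\qquad\Lambda=\log\frac{n\bar\kappa}{p\varepsilon}.$$

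*With probability at least $1-4p$, we obtain an implicitly represented symmetric matrix $Y$ with*

$$(1-\varepsilon)S^{-1}\preceq Y\preceq(1+\varepsilon)S^{-1}.$$

*Constructing $Y$ and applying it to a vector take $O(\sqrt{\bar\kappa}\,\Lambda^7)$ solves with $D+\frac1\alpha BB^T$ and products with $B,B^T,L,L^T$, and $O(\sqrt{\bar\kappa}\,n\Lambda^8)$ other operations.*

*Proof.* Define $N$ and $H$ as in (2.1), and let $\Pi=NH^{-1}N^T$, which has order $n+m\le2n$. With $W=\operatorname{diag}(\alpha A^{-1},I_m)$ we have $S=N^TWN$. Split the weights entrywise as

$$W=W_1W_2^{-1},\qquad W_1=\max(W,I),\qquad W_2=\max(W^{-1},I).$$

Since $\alpha$ is a median, $\alpha\mu_-\ge1/2$ and $\mu_+/\alpha\ge1/2$. The numbers $\kappa_1=3\alpha\mu_-$ and $\kappa_2=2\mu_+/\alpha$ are therefore at least $1$, and $\kappa_1\kappa_2=6\bar\kappa$.

We have $\mathbb EW_1\preceq(1+\alpha\mu_-)I\preceq\kappa_1I$. Given $W_1$, the entries of $W_2$ are independent. Each of them either equals $1$, or has the law of $a_1/\alpha$ conditioned on $a_1\ge\alpha$. Hence $\mathbb E[W_2\mid W_1]\preceq\kappa_2I$. By Markov's inequality, except with probability $2p$,

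$$\|W_1\|,\ \|W_2\|\le\Gamma:=6n\bar\kappa/p.$$

Let $\tau=\varepsilon/(361\Gamma^6)$. Lemma 5.2, applied with $\widetilde\Pi=\Pi$ and the weights $W_1$, gives a symmetric approximation of $\Pi':=I-\Pi_{W_1}$ with error at most $19\Gamma^2\tau$.

Now condition on $W_1$ and on the random choices made so far, and apply the lemma again, to $\Pi'$ and $W_2$. The range of $\Pi'$ is $W_1^{-1/2}\ker\Pi$. So the range of $\Pi'_{W_2}$ is $W^{-1/2}\ker\Pi$, which means that $\Pi'_{W_2}=I-\Pi_W$. We thus obtain a symmetric $\widehat\Pi$ with

$$\|\widehat\Pi-\Pi_W\|\le361\Gamma^4\tau=\varepsilon/\Gamma^2.$$

Put $X=W^{-1/2}NH^{-1}$. Since $\Pi_W=W^{1/2}NS^{-1}N^TW^{1/2}$, we have $X^T\Pi_WX=S^{-1}$. Also $X^TX\preceq\Gamma H^{-1}\preceq\Gamma^2S^{-1}$. Therefore $Y=X^T\widehat\Pi X$ has the stated accuracy.

A product with the first approximation takes $O(\sqrt{\kappa_1}\Lambda^3)$ products with $\Pi$. The second setup uses that approximation $O(\Lambda^4)$ times, and a product with $\widehat\Pi$ uses it $O(\sqrt{\kappa_2}\Lambda^3)$ times. The cost bounds follow from $\kappa_1\le\kappa_1\kappa_2=6\bar\kappa$. □

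### 5.3. The role of the two means

The quantity $\bar\kappa$ is not an artifact of the proof. The classical series and parallel laws for resistors show that it occurs for every distribution.

**Proposition 5.4.** *Let $G\in\mathbb R^{k\times k}$ and $D=0$. For $y=(y_1,\dots,y_r)\in(\mathbb R^k)^r$ and $y_0=0$, let $B^Ty$ consist of the $r$ vectors $\sqrt r\,(y_i-y_{i-1})$, followed by $r$ copies of $r^{-1/2}Gy_r$. Let $S_r$ be the Schur complement of $S$ on the variable $y_r$. If $A=I$, then $S_r=I+G^TG$. If the $a_j$ are as in Theorem 5.3, then*

$$S_r\to\mu_+^{-1}(I+\bar\kappa\,G^TG)\quad\text{in probability as }r\to\infty.$$

*Proof.* The minimum of $\sum_{i=1}^rr\,d_i^2/a_i$ subject to $\sum_id_i=u$ is $u^2/(\frac1r\sum_ia_i)$. Apply this to each coordinate of $y_r$. It gives $S_r=M_1^{-1}+G^TM_2G$, where $M_1$ and $M_2$ are diagonal. Each entry of $M_1$ is an average of $r$ of the $a_j$, and each entry of $M_2$ is an average of $r$ of the $a_j^{-1}$. The first claim is now immediate, and the second follows from the law of large numbers. □

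For $\|G\|\le1$, the unweighted problem thus reduces to a system of condition number at most $2$. In the limit, the weighted problem contains an arbitrary symmetric system with spectrum in $[1,1+\bar\kappa]$. The factor $\sqrt{\bar\kappa}$ in Theorem 5.3 agrees with the conjugate gradient bound for that class. We do not claim a formal lower bound for all algorithms.

## 6. Conclusions

For i.i.d. diagonal weights and arbitrary fixed blocks $B$ and $D=LL^T$, a saddle point problem reduces with high probability to $\sqrt{\mathbb Ea_1\,\mathbb Ea_1^{-1}}$ unweighted problems, up to logarithmic factors. The reason is that exceptionally large weights interact strongly only within clusters of logarithmic size, and these clusters can be found from matrix-vector products. For uniformly distributed $a_j$, this yields a nearly linear time solver for regularized least squares with any Toeplitz matrix.

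The results are theoretical, and no numerical experiments are reported. The constants in (2.2) and Algorithm 2.2 were chosen to keep the proofs short and are too large for direct use at present problem sizes. Practical parameter choices, a rounding error analysis and correlated weights remain open.
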